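# How strongly can the eigenvalues of a symplectic random matrix attract?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenvalues in non-Hermitian ensembles of symplectic symmetry can be positively correlated. We prove that, for every matrix size and every weight with enough finite moments, the two-point correlation function is at most four times the product of the densities. The constant four is optimal. The bound comes from a Lorentzian signature of the Pfaffian prekernel, which also yields a weight-independent mean-square bound on correlations. At real points, and in particular in every Hermitian $\beta=4$ ensemble, the $n$-point function is at most $60^n$ times the product of the densities, and $60$ cannot be replaced by a number below $3$.

## 1. Introduction

The complex and quaternion ensembles of Ginibre (1965) lead to two families of eigenvalue distributions,

$$
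P_N^{(2)}\propto\prod_{k<\ell}|z_k-z_\ell|^2\prod_{k=1}^N d\nu(z_k),\qquad
P_N^{(4)}\propto\prod_{k<\ell}|z_k-z_\ell|^2|z_k-\bar z_\ell|^2\prod_{k=1}^N d\nu(z_k). \tag{1}
$$

In the quaternion case one takes $d\nu=|z-\bar z|^2w^2(z,\bar z)\,d^2z$, where $w^2$ is the weight. If instead $\nu$ lives on the real axis, $P^{(4)}_N$ is the Hermitian $\beta=4$ ensemble. We treat both cases together.

At $\beta=2$ the correlation functions $R_n$ are determinants of a positive semidefinite kernel. Hadamard's inequality then gives

$$
R_n(z_1,\dots,z_n)\le R_1(z_1)\cdots R_1(z_n) \tag{2}
$$

for all $N$ and $\nu$. Finding an eigenvalue at one point never makes another point more likely to be occupied.

At $\beta=4$, Kanzieper (2002) expressed all correlation functions, for an arbitrary weight, through a scalar prekernel $\kappa_N$. He noted one consequence that holds for every weight, the quadratic depletion of eigenvalues at the real axis. His two-point function contains two exchange terms of opposite signs, and (2) fails even for Gaussian weights (Section 5). This raises a question: can a suitable weight make the resulting attraction arbitrarily strong?

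Later work on these ensembles has supplied averages of characteristic polynomials (Akemann and Basile, 2007), explicit skew-orthogonal polynomials (Akemann, Ebke and Parra, 2022) and scaling limits (Akemann, Byun and Kang, 2022). See Byun and Forrester (2023) for a review.

Inequalities are less developed. Kargin (2014) obtained a theory close to the determinantal one for quaternion kernels with a real diagonal form, but pointed out that the circular symplectic kernel is not of this type. Bufetov (2024) proved sub-Poissonian estimates for symplectic processes governed by entire kernels, and identified the lack of negative association as an obstacle to going further. Density bounds for Coulomb gases, such as those of Ameur and Troedsson (2024), depend on the potential. For general weights on the line, Nikeghbali (2026) showed that the number of eigenvalues above a level is a sum of independent Bernoulli variables in law. To my knowledge, no version of (2) that is uniform in the weight and in $N$ has been obtained at $\beta=4$.

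A precedent comes from combinatorics. Huh, Schröter and Wang (2022) and Brändén and Huh (2020) deduce a bound $R_2\le2R_1R_1$ from a Hessian with a single positive eigenvalue. Their results cannot apply to (1), where the optimal constant turns out to be $4$. Our argument is related in spirit, but the Lorentzian form is a different one.

The results are stated in Section 2. Section 3 derives the signature of the prekernel and its consequences for two points. Section 4 treats higher-order correlation functions. Section 5 illustrates the bounds on Gaussian ensembles, and Section 6 lists what remains open.

## 2. Correlation bounds at $\beta=4$ and eigenvalue attraction

Throughout, $N\ge2$ and $\nu$ is a positive measure on $\mathbb C$ with infinite support such that $\int(1+|z|)^{4N-4}d\nu<\infty$. Nothing else is assumed. Put

$$
W(z_1,\dots,z_N)=\prod_{k<\ell}|z_k-z_\ell|^2|z_k-\bar z_\ell|^2,\qquad Z_N=\frac1{N!}\int W\,d\nu^{\otimes N}.
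$$

For $n\le N$, the correlation functions with respect to $\nu$ are

$$
R_n(z_1,\dots,z_n)=\frac1{(N-n)!\,Z_N}\int W(z_1,\dots,z_N)\,d\nu(z_{n+1})\cdots d\nu(z_N). \tag{3}
$$

They are polynomials in $z_k,\bar z_k$, unchanged when any argument is conjugated, and $R_1>0$ everywhere. We study the ratios

$$
g_n(z_1,\dots,z_n)=\frac{R_n(z_1,\dots,z_n)}{R_1(z_1)\cdots R_1(z_n)},\qquad g=g_2 .
$$

The weight factors cancel in these ratios, so they coincide with the ratios of the usual correlation functions with respect to Lebesgue measure.

We recall the solution of Kanzieper (2002). Consider the skew product

$$
\langle f,h\rangle_S=\int\frac{f(z)h(\bar z)-f(\bar z)h(z)}{z-\bar z}\,d\nu(z),
$$

whose integrand is $f'h-fh'$ on the real axis. Let $q_0,\dots,q_{2N-1}$ be its real monic skew-orthogonal polynomials, with $r_k=\langle q_{2k+1},q_{2k}\rangle_S>0$, and let

$$
\kappa(z,z')=\sum_{k=0}^{N-1}\frac{q_{2k+1}(z)q_{2k}(z')-q_{2k+1}(z')q_{2k}(z)}{r_k}.
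$$

Then, with $(\zeta_1,\dots,\zeta_{2n})=(z_1,\bar z_1,\dots,z_n,\bar z_n)$,

$$
R_n(z_1,\dots,z_n)\prod_{k=1}^n(z_k-\bar z_k)=\operatorname{Pf}\,[\kappa(\zeta_i,\zeta_j)]_{i,j=1}^{2n}. \tag{4}
$$

Both sides depend continuously on finitely many moments of $\nu$. The formula therefore extends from measures with a density to all our measures. We write

$$
q=q_{2N-2},\qquad L(z,z')=\frac{\kappa(z,z')}{z-z'},
$$

so that $R_1(z)=L(z,\bar z)$. For a complex vector $v$, the symbol $v^2$ means $\sum v_i^2$.

**Theorem 1 (signature).** *There is a rational map $\gamma$ with values in $\mathbb C^{2N-1}$, real and finite on the real axis and with poles only at zeros of $q$, such that*

$$
(z-z')\,\kappa(z,z')=q(z)\,q(z')\,\big(\gamma(z)-\gamma(z')\big)^2. \tag{5}
$$

*Every Hermitian matrix $[(z_i-\bar z_j)\kappa(z_i,\bar z_j)]$ has at most one positive eigenvalue.*

For two points define

$$
a=\frac{|L(z_1,\bar z_2)|}{\sqrt{R_1(z_1)R_1(z_2)}},\qquad b=\frac{|L(z_1,z_2)|}{\sqrt{R_1(z_1)R_1(z_2)}}.
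$$

Both numbers lie in $[0,1]$, as shown in Section 3.1. For points in the upper half-plane let $\tau=|z_1-z_2|/|z_1-\bar z_2|$.

**Theorem 2 (attraction).** *For all $z_1,z_2\in\mathbb C$,*

$$
(1-a)(1-b)\le g(z_1,z_2)\le(1+a)(1+b)\le4. \tag{6}
$$

*For points in the upper half-plane, $g\le1/(1-\tau^2)$, and*

$$
g(z_1,z_2)\le4\tau^2\qquad\text{if }\tau^2\ge\tfrac12. \tag{7}
$$

*For each $N\ge2$ and each $\tau\in[2^{-1/2},1)$, the supremum of $g$ over smooth weights and pairs with this value of $\tau$ equals $4\tau^2$. In particular, the constant $4$ is optimal for every $N\ge2$.*

Strong correlations, of either sign, can moreover involve only a bounded expected number of eigenvalues.

**Theorem 3 (clustering).** *For every $z_1\in\mathbb C$,*

$$
\int\big(g(z_1,z)-1\big)^2R_1(z)\,d\nu(z)\le18. \tag{8}
$$

*If the number of eigenvalues in a Borel set has mean $m$, its variance is at most $m+\sqrt{18}\,m^{3/2}$.*

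The last theorem is the substitute for (2).

**Theorem 4 (higher orders).** *Let $n\le N$.*

*(i) For arbitrary complex points, $g_n\le(3n+1)^{n+1/3}$.*

*(ii) For non-real points lying in a disc of radius $\rho$ centred on the real axis, $g_n\le\prod_{k=1}^n\rho/|\operatorname{Im}z_k|$.*

*(iii) For real points,*

$$
R_n(x_1,\dots,x_n)\le(8e^2)^n\,R_1(x_1)\cdots R_1(x_n),\qquad 8e^2<60. \tag{9}
$$

*For $N=n$, the supremum of $g_n$ over real points and measures on the line is at least $\big(3n^2/(n^2+2)\big)^n$. Hence the base in (9) cannot be smaller than $3$.*

For a planar weight, (9) bounds the coefficients of the depletion law at the real axis. For a Hermitian ensemble it bounds the correlation functions themselves. Integrating it shows that a set with expected count $m$ contains $k$ or more eigenvalues with probability at most $(60m)^k/k!$.

## 3. Derivation

### 3.1. Two positivity properties

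The first property is known (Akemann and Basile, 2007). Let $\mathbb E$ denote the average over the ensemble with $N-1$ eigenvalues $t_k$, and put $\chi(z)=\prod_k(z-t_k)(z-\bar t_k)$. By (3),

$$
L(z,\bar z)=\frac{Z_{N-1}}{Z_N}\,\mathbb E[\chi(z)\chi(\bar z)].
$$

A polynomial in $z,z'$ is determined by its values at $z'=\bar z$. Therefore

$$
L(z,z')=\frac{Z_{N-1}}{Z_N}\,\mathbb E[\chi(z)\chi(z')]. \tag{10}
$$

Since $\chi$ has real coefficients, every matrix $[L(\zeta_i,\bar\zeta_j)]$ is positive semidefinite. In particular $a,b\le1$. Comparing leading coefficients in $z'$ gives $q=\mathbb E\chi$, so $q>0$ on the real axis.

The second property is Theorem 1. We use two identities. Skew-orthogonality gives

$$
\langle\kappa(\cdot,z),f\rangle_S=f(z),\qquad \deg f\le2N-1. \tag{11}
$$

Writing $tp$ for the polynomial $t\mapsto tp(t)$, the definition of the skew product gives

$$
\langle tp,p\rangle_S=\int p(t)p(\bar t)\,d\nu(t),\qquad\deg p\le2N-2. \tag{12}
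$$

Akemann, Ebke and Parra (2022) used (12) to prove uniqueness of the $q_k$. For real polynomials its right-hand side is the squared norm $\|p\|^2=\int|p|^2d\nu$. Choose a real orthonormal basis for this norm and identify polynomials of degree at most $2N-2$ with their coordinate vectors. For complex $p$, the right-hand side of (12) is then the sum of the squares of the coordinates.

Where $q(z)\ne0$, put $\phi_z(t)=\kappa(t,z)/q(z)$. The coefficient of $t^{2N-1}$ in $\phi_z$ is $1/r_{N-1}$, whatever $z$ is. Hence $\gamma(z)=\phi_z-\phi_0$ has degree at most $2N-2$ and defines a vector in $\mathbb C^{2N-1}$.

Apply (12) to $p=\phi_z-\phi_{z'}$. Antisymmetry of $\kappa$ gives

$$
p(z)=-\frac{\kappa(z,z')}{q(z')},\qquad p(z')=-\frac{\kappa(z,z')}{q(z)}.
$$

By (11),

$$
\big(\gamma(z)-\gamma(z')\big)^2=-\langle p,tp\rangle_S=-\frac{zp(z)}{q(z)}+\frac{z'p(z')}{q(z')}=\frac{(z-z')\kappa(z,z')}{q(z)q(z')}.
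$$

This is (5).

Now equip $\mathbb R^2\oplus\mathbb R^{2N-1}$ with the bilinear form

$$
[X,Y]=X_0Y_1+X_1Y_0-2\,\mathbf X\cdot\mathbf Y,
$$

which has exactly one positive direction, and extend it complex-bilinearly. With $\Gamma(z)=q(z)\,(1,\gamma(z)^2,\gamma(z))$, Eq. (5) becomes

$$
[\Gamma(z),\Gamma(z')]=(z-z')^2L(z,z'),\qquad\Gamma(\bar z)=\overline{\Gamma(z)}. \tag{13}
$$

The matrix in Theorem 1 is thus a Gram matrix for a Hermitian form with one positive direction. Continuity covers the zeros of $q$, and Theorem 1 follows.

### 3.2. The two-point function

By continuity and conjugation symmetry, we may assume that $y_k=\operatorname{Im}z_k>0$ and $q(z_k)\neq0$ for $k=1,2$. Put

$$
S=\frac{|z_1-z_2|^2}{4y_1y_2},\qquad C=\frac{|z_1-\bar z_2|^2}{4y_1y_2}.
$$

Then $C=S+1$ and $\tau^2=S/C$. For $n=2$, Eq. (4) reads

$$
g=1+Sb^2-Ca^2. \tag{14}
$$

Both $S$ and $C$ are unbounded. The signature forces a cancellation between the two terms:

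$$
|Sb-Ca|\le1. \tag{15}
$$

To prove this, define real vectors $U_k,V_k$ by

$$
X_k=U_k+iV_k=\frac{e^{i\theta_k}\,\Gamma(z_k)}{y_k\sqrt{2R_1(z_k)}}.
$$

By (13), $[X_k,X_k]=0$ and $[X_k,\bar X_k]=-2$. Equivalently,

$$
[U_k,U_k]=[V_k,V_k]=-1,\qquad[U_k,V_k]=0 .
$$

The phases $\theta_1+\theta_2$ and $\theta_1-\theta_2$ can be chosen so that $[X_1,X_2]=2Sb$ and $[X_1,\bar X_2]=2Ca$. Taking real and imaginary parts gives

$$
[U_1,U_2]=Ca+Sb,\qquad[V_1,V_2]=Ca-Sb,\qquad[U_1,V_2]=[V_1,U_2]=0.
$$

Suppose that $|Ca-Sb|>1$. Then also $Ca+Sb>1$. Each of the mutually orthogonal spaces $\operatorname{span}(U_1,U_2)$ and $\operatorname{span}(V_1,V_2)$ would contain a vector of positive square. The form would have two positive directions, which is impossible. This proves (15).

Since $C-S=1$, Eq. (14) can be rewritten as

$$
g=1+ab+(a+b)(Sb-Ca).
$$

Together with (15), this gives (6).

The bound $g\le1+S=1/(1-\tau^2)$ is immediate from (14). For (7), let $\tau^2\ge\frac12$. If $Sb\le1$, then $g\le1+b\le2\le4\tau^2$. If $Sb>1$, then $Ca\ge Sb-1>0$, and

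$$
g\le1+Sb^2-\frac{(Sb-1)^2}{C}=\frac SC\,(1+b)^2\le4\tau^2 .
$$

### 3.3. Optimality

Definition (3) also makes sense for a measure of finite support with $Z_N>0$. Take $N=2$ and $\nu_0=\delta_1+\delta_{-1}$. Then

$$
R_1(z)=\frac{|z-1|^4+|z+1|^4}{16},\qquad R_2(z_1,z_2)=\frac{|z_1-z_2|^2|z_1-\bar z_2|^2}{16}.
$$

At $z_1=is$ and $z_2=i/s$, with $0<s<1$, we find

$$
\tau=\frac{1-s^2}{1+s^2},\qquad g=4\tau^2.
$$

For $N>2$, put $h(z)=\prod_{k=2}^{N-1}(z-k)$ and

$$
\nu=|h|^{-4}\nu_0+T\sum_{k=2}^{N-1}\delta_k .
$$

As $T\to\infty$, the leading terms in (3) have one eigenvalue on each of the $N-2$ heavy atoms. The functions $R_1$ and $R_2$ tend to those above, multiplied by $|h(z_k)|^4$ for each argument. Hence $g\to4\tau^2$.

Finally, replace each atom by a narrow smooth bump just above the axis. The resulting measure comes from a smooth weight, and its moments are arbitrarily close to the original ones. One may also add a small Gaussian weight to make it positive everywhere. Since $g$ is continuous in the moments, Theorem 2 is proved.

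### 3.4. Clustering

Reflecting the part of $\nu$ below the real axis changes neither the $R_n$ nor the integral in (8). We may therefore take $\nu$ on the closed upper half-plane. By Fatou's lemma it suffices to treat $y_1>0$ and $q(z_1)\ne0$. In this subsection $a,b,\tau$ refer to the pair $(z_1,z)$.

For real $\theta$, the polynomial

$$
f(t)=e^{i\theta}\kappa(t,z_1)+e^{-i\theta}\kappa(t,\bar z_1)
$$

has real coefficients. For almost every $\theta$ its degree is $2N-1$, so it has a real zero $x$. Put $p=f/(t-x)$. We have $f(z_1)=2iy_1e^{-i\theta}R_1(z_1)$, so (11) and (12) give

$$
\|p\|^2=\langle f,p\rangle_S=2\operatorname{Re}\big(e^{i\theta}p(z_1)\big)=\frac{4y_1^2R_1(z_1)}{|z_1-x|^2}. \tag{16}
$$

The identity

$$
(\bar z_1-z_1)(z-x)=(z-z_1)(\bar z_1-x)-(z-\bar z_1)(z_1-x)
$$

implies $y_1|z-x|\le|z_1-x|\,|z-\bar z_1|$ for $\operatorname{Im}z\ge0$. Combining this with (16) eliminates $x$:

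$$
\int\frac{|f(z)|^2}{|z-\bar z_1|^2}\,d\nu(z)\le4R_1(z_1).
$$

The average of $|f(z)|^2$ over $\theta$ is $|\kappa(z,z_1)|^2+|\kappa(z,\bar z_1)|^2$. Therefore

$$
\int(a^2+\tau^2b^2)\,R_1(z)\,d\nu(z)\le4. \tag{17}
$$

On the other hand, (14) factorises as

$$
g-1=(a+\tau b)\Big(Sb-Ca+\frac{\tau b}{1+\tau}\Big).
$$

By (15), the second factor has modulus at most $3/2$. Hence

$$
(g-1)^2\le\tfrac92\,(a^2+\tau^2b^2),
$$

and by continuity this also holds for real $z$. Now (8) follows from (17).

For a set $B$ with expected count $m$, the variance of the count is

$$
m+\iint_{B\times B}(g-1)\,R_1R_1\,d\nu\,d\nu .
$$

By (8) and the Cauchy–Schwarz inequality, the inner integral is at most $\sqrt{18m}$. This completes the proof of Theorem 3.

## 4. Higher-order correlation functions

### 4.1. Complex points

To prove (i), put $\sigma=\sum_k\delta_{z_k}/R_1(z_k)$ and

$$
P(t)=\frac{Z_N(\nu+t\sigma)}{Z_N(\nu)}=1+nt+\dots+g_n(z_1,\dots,z_n)\,t^n .
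$$

All coefficients are non-negative. For $t\ge0$, the ratios $P'/P$ and $P''/P$ are the integrals, against $\sigma$ and $\sigma\otimes\sigma$, of the one- and two-point functions for the measure $\nu+t\sigma$. Theorem 2 applies to that measure and gives $PP''\le4P'^2$.

This says that $P^{-3}$ is convex, so $P(t)^{-3}\ge1-3nt$. At $t=1/(3n+1)$ we obtain

$$
g_nt^n\le P(t)\le(3n+1)^{1/3},
$$

which is (i).

For (ii), take the $\zeta_i$ as in (4) and form the $2n\times2n$ matrix

$$
\mathsf L_{ij}=\frac{L(\zeta_i,\zeta_j)}{\sqrt{R_1(\zeta_i)R_1(\zeta_j)}}.
$$

By (10), a permutation of its columns is positive semidefinite with unit diagonal. Its trace norm is therefore $2n$.

Let $x_0$ be the centre of the disc and $\mathsf Z=\operatorname{diag}(\zeta_i-x_0)$. The matrix $\mathsf{ZL}-\mathsf{LZ}$ has trace norm at most $4n\rho$. The arithmetic–geometric mean inequality for its singular values bounds the modulus of its Pfaffian by $(2\rho)^n$. By (4), that modulus equals $g_n\prod_k2|\operatorname{Im}z_k|$. This proves (ii).

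### 4.2. Real points: from the Pfaffian to a determinant

Choose anticommuting Hermitian $D\times D$ matrices $e_1,\dots,e_d$ with $e_i^2=1$. For $v\in\mathbb R^d$ write $\hat v=\sum v_ie_i$. Then $\hat v^2=|v|^2$ and $|\det\hat v|=|v|^D$.

Let $\xi_1,\dots,\xi_{2n}$ be distinct real numbers and let $v_1,\dots,v_{2n}\in\mathbb R^d$. Define

$$
\mathsf M_{ij}=\frac{\hat v_i-\hat v_j}{\xi_i-\xi_j},\qquad
\mathsf C_{ij}=\frac1{\xi_i-\xi_j},\qquad
\mathsf A_{ij}=\frac{|v_i-v_j|^2}{\xi_i-\xi_j}.
$$

In $\mathsf M$ and $\mathsf C$ the indices run over $i\le n<j$. The antisymmetric matrix $\mathsf A$ uses all $2n$ indices. We claim that

$$
|\det\mathsf M|^{2/D}=|\operatorname{Pf}\mathsf A|\;|\det\mathsf C|. \tag{18}
$$

Such identities are familiar in vector-valued rational approximation (Graves-Morris, Baker and Woodcock, 1996), and a commutative version is due to Okada (1998). We include a proof by induction. The case $n=1$ is immediate.

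Only differences enter, so we may set $\xi_{2n}=0$ and $v_{2n}=0$. By continuity we may assume that the other $v_i$ are non-zero. Put $\xi_i^*=1/\xi_i$ and $v_i^*=v_i/|v_i|^2$, and let starred matrices be built from these data. For $i,j<2n$,

$$
\mathsf M_{ij}=\frac{\hat v_i}{\xi_i}\,\mathsf M^*_{ij}\,\frac{\hat v_j}{\xi_j},\qquad
\mathsf A_{ij}=-\frac{|v_i|^2}{\xi_i}\,\mathsf A^*_{ij}\,\frac{|v_j|^2}{\xi_j},\qquad
\mathsf C_{ij}=-\frac1{\xi_i}\,\mathsf C^*_{ij}\,\frac1{\xi_j}.
$$

The entries of the last columns are $\hat v_i/\xi_i$, $|v_i|^2/\xi_i$ and $1/\xi_i$. Extracting these row and column factors divides both sides of (18) by $\prod_{i<2n}|v_i|^2/\xi_i^2$. It remains to prove (18) for the starred matrices with last columns made of ones (identity blocks in $\mathsf M^*$).

Translate again so that $\xi_n^*=0$ and $v_n^*=0$, and drop the stars. Subtract row $n$ from the other rows of index below $2n$. In the Pfaffian, do the same with the columns. Then expand along the last column. With $\eta_i=v_i/\xi_i$, the remaining entries are

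$$
\xi_i\,\frac{\hat\eta_i-\hat\eta_j}{\xi_i-\xi_j},\qquad
\xi_i\xi_j\,\frac{|\eta_i-\eta_j|^2}{\xi_i-\xi_j},\qquad
\frac{\xi_i}{\xi_j}\,\frac1{\xi_i-\xi_j},\qquad i,j\notin\{n,2n\}.
$$

Each side of (18) is now $\prod_{i<n}\xi_i^2$ times the corresponding side for $n-1$. This completes the induction.

Take distinct real points $x_1,\dots,x_n$; if two coincide, $R_n=0$. Apply (18) with $\xi_i=x_i$, $\xi_{n+i}=x_i'$ and $v_i=\gamma(\xi_i)$. By (5),

$$
\operatorname{Pf}[\kappa(\xi_i,\xi_j)]=\operatorname{Pf}\mathsf A\prod_iq(\xi_i).
$$

The quotient of this Pfaffian by $\prod_i(x_i-x_i')$ is a polynomial. By (4), it tends to $\pm R_n(x_1,\dots,x_n)$ as $x_i'\to x_i$. In the same limit, $\det\mathsf C\,\prod_i(x_i-x_i')\to1$. Consequently,

$$
g_n(x_1,\dots,x_n)=|\det\Lambda|^{2/D},\qquad
\Lambda_{ij}=c_ic_j\,\frac{\hat\gamma(x_i)-\hat\gamma(x_j)}{x_i-x_j},\qquad
c_i^2=\frac{q(x_i)}{\sqrt{R_1(x_i)}}, \tag{19}
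$$

with derivatives in the diagonal blocks. By (5) and (10), each block is Hermitian and satisfies

$$
\Lambda_{ij}^2=\frac{L(x_i,x_j)}{\sqrt{R_1(x_i)R_1(x_j)}}\le1. \tag{20}
$$

### 4.3. Real points: estimate of the determinant

Hadamard's inequality applied to (19) and (20) gives $g_n\le n^n$. To obtain exponential growth, we use the fact that $\Lambda$ is a matrix of divided differences.

For a Lipschitz function, Nazarov and Peller (2009) controlled the singular values of such a matrix by splitting it into a part of low rank and a part of small Hilbert–Schmidt norm. We follow this strategy. The factors $c_i$ in (19) are arbitrary, so we need a different splitting.

We use a theorem of Forster (2002). Suppose that $n\ge m$ vectors in $\mathbb R^m$ are given, any $m$ of which are linearly independent. Then there is an invertible linear map such that the images, normalised to unit vectors $u_i$, satisfy $\sum_iu_iu_i^T=(n/m)I$.

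Fix $1\le m\le n$ and apply this theorem to the vectors $(1,x_i,\dots,x_i^{m-1})$; the case $m=1$ is trivial. We obtain a vector polynomial $v(x)$ of degree at most $m-1$ with $u_i=v(x_i)/|v(x_i)|$. The numbers $E_{ij}=(u_i\cdot u_j)^2$ satisfy

$$
0\le E_{ij}\le1,\qquad E_{ii}=1,\qquad\sum_{i,j}E_{ij}=\frac{n^2}m.
$$

By (20), the block matrix $[E_{ij}\Lambda_{ij}]$ has squared Hilbert–Schmidt norm at most $Dn^2/m$.

The complementary part has blocks

$$
(1-E_{ij})\Lambda_{ij}=c_ic_j\,F(x_i,x_j)\big(\hat\gamma(x_i)-\hat\gamma(x_j)\big),
$$

where

$$
F(x,y)=\frac{|v(x)|^2|v(y)|^2-(v(x)\cdot v(y))^2}{(x-y)\,|v(x)|^2|v(y)|^2}.
$$

The function $|v(x)|^2F(x,y)$ is a polynomial in $x$ of degree at most $2m-3$, and it vanishes when $m=1$. Hence $[F(x_i,x_j)]$ has rank at most $2m-2$. The complementary part therefore has rank at most $4(m-1)D$.

Let $s_1\ge s_2\ge\dots$ be the singular values of $\Lambda$. The Eckart–Young theorem gives

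$$
\sum_{j>4(m-1)D}s_j^2\le\frac{Dn^2}m .
$$

Put $s(u)=s_{\lceil uD\rceil}$ for $0<u<n$, and choose $m=\lfloor u/4\rfloor+1$. Then

$$
\int_u^ns(t)^2\,dt\le\frac{4n^2}u.
$$

Multiplying by $2u$ and integrating over $(0,n)$ yields $\int_0^nu^2s(u)^2du\le8n^3$. By (19) and Jensen's inequality,

$$
\frac1n\log g_n=\frac1n\int_0^n\log s(u)^2\,du
=2+\frac1n\int_0^n\log\frac{u^2s(u)^2}{n^2}\,du\le2+\log8 .
$$

This proves (9).

For the lower bound, take $N=n$ and $\theta_j=\theta_0+\pi j/n$ for $0\le j<n$, with generic $\theta_0$. Place an atom of mass $\omega_j=\cos^{4n-4}\theta_j$ at $\tan\theta_j$. Evaluate at the points $x_j=\tan\varphi_j$, where $\varphi_j=\theta_j+\pi/2n$.

The two sets of angles differ by a rotation, so (3) gives

$$
R_n=\prod_j\cos^{4-4n}\varphi_j .
$$

Also $R_1=\sum_k\ell_k^4/\omega_k$, where $\ell_k$ are the Lagrange polynomials of the atoms. Hence

$$
R_1(x_j)\cos^{4n-4}\varphi_j=\frac1{n^4}\sum_{k=0}^{n-1}\csc^4\frac{(2k+1)\pi}{2n}=\frac{n^2+2}{3n^2}.
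$$

The sum is evaluated by differentiating $\sum_k\csc^2(\varphi+\pi k/n)=n^2\csc^2n\varphi$ twice. Thus $g_n=\big(3n^2/(n^2+2)\big)^n$. Smoothing the atoms along the line completes the proof of Theorem 4.

## 5. Attraction in Gaussian ensembles

The bounds are uniform in $N$ and $\nu$, so the pointwise ones pass to locally uniform scaling limits. We consider the two limits computed by Kanzieper (2002), with lengths rescaled and constant factors omitted.

### 5.1. Strong non-Hermiticity

Here $\kappa(z,z')=e^{z^2+z'^2}\operatorname{erf}(z-z')$. In the upper half-plane, (14) becomes

$$
g=1+\frac{|\operatorname{erf}(z_1-z_2)|^2-|\operatorname{erf}(z_1-\bar z_2)|^2}{|\operatorname{erf}(2iy_1)\operatorname{erf}(2iy_2)|}.
$$

The error function has zeros off both axes, for instance $\zeta\approx1.45+1.88i$. Choose $y_1=y_2$ and $z_1-\bar z_2=\zeta$. The negative term vanishes and the positive one does not, so $g>1$. Inequality (2) therefore fails already in the quaternion Ginibre ensemble.

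### 5.2. Weak non-Hermiticity

Here

$$
\kappa(z,z')=k(z-z'),\qquad k(x)=\int_0^1h(\lambda)\sin(\lambda x)\,d\lambda,\qquad h(\lambda)=\frac{e^{-\alpha^2\lambda^2}}{\lambda}.
$$

Integration by parts gives

$$
xk(x)=h(1)(1-\cos x)+\int_0^1\big(-h'(\lambda)\big)(1-\cos\lambda x)\,d\lambda .
$$

Since $h$ is positive and decreasing, this is the squared distance between two points of a helix in a Hilbert space. It exhibits the structure of Theorem 1 explicitly.

For real points at distance $x$, Eqs. (14) and (6) give

$$
g=1+\frac{kk''-k'^2}{k'(0)^2},\qquad\big|\sqrt g-1\big|\le\frac{k(x)}{x\,k'(0)}.
$$

At $\alpha=0$, $k$ is the sine integral, and we recover the bulk of the Gaussian symplectic ensemble (Mehta, 2004). There $g(2\pi)\approx1.23$ and

$$
g-1=\frac{\pi\cos x}{2x}+O(x^{-2}).
$$

The bound thus has the correct order of decay. This tail is not absolutely integrable, so the square in (8) cannot be replaced by an absolute value.

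## 6. Conclusions

Conditioning on an eigenvalue of a symplectic ensemble can raise the density elsewhere by a factor of at most four, whatever the weight and the matrix size. Two properties account for this. Dividing the prekernel by $z-z'$ produces a positive semidefinite kernel, while multiplying it by $z-z'$ produces a Lorentzian one. Together they take over the role that positivity of the Christoffel–Darboux kernel plays at $\beta=2$.

Three questions remain open. First, we have proved an exponential bound on $g_n$ only for real points, or for points where the ratios $\rho/|\operatorname{Im}z_k|$ stay bounded. For arbitrary complex points our estimate is of order $(3n)^n$. Second, the optimal base in (9) is only located between $3$ and $8e^2$. Third, we do not know whether the variance bound $m^{3/2}$ can be lowered to $m\log m$, the order suggested by the oscillating tail in Section 5.2.
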